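# A three-step sensitivity law for linear covariance sketches of bright skies in radio interferometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leblanc, Wiaux and Jacques showed that a $K$-sparse sky can be recovered from about $K$ rank-one projections of the antenna covariance matrices. A telescope only has *sample* covariances, and their fluctuations grow with the brightness of the sky. We determine what this costs for every linear sketch that is chosen independently of the sky. Consider $Q$ antennas with resolved, non-redundant baselines, $I$ samples per batch, and a sketch of $m\le Q^2$ real numbers. Suppose the sky contains $K\lesssim Q$ sources of total flux $\Theta$, in units of the antenna noise. For long enough integration, the smallest additional flux that the best sketch can localize is of order $(1+\Theta)^\kappa/\sqrt{mI}$. Here $\kappa=1$ for $m\ll K$, $\kappa=1/2$ for $K\ll m\ll K^2$, and $\kappa=0$ for $m\gg K^2$. The bounds match up to absolute constants. The lower bound holds for all decoders, even those that know the bright sources. In this setting, a sensitivity independent of brightness therefore requires order $K^2$ measurements. Under a restricted isometry condition on the steering vectors, $\mathcal O(K^2\log^2N)$ projections also give brightness-independent recovery of an unknown $N$-pixel sky by a convex program.

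## I. Introduction

A radio interferometer with $Q$ antennas produces one $Q\times Q$ sample covariance matrix in each of $B$ batches. Leblanc, Wiaux and Jacques [1] proposed to keep only $PM$ modulated rank-one projections (MROPs) of these matrices. They proved that the unmodulated scheme recovers $K$-sparse images from $\mathcal O(K)$ projections, up to logarithms. They also observed recovery at $PM\simeq5K$ in noiseless experiments.

These results concern the imaging operator, which is the expectation of the acquisition operator. The difference between the two is treated as a generic additive noise. However, this noise depends on the sky. Cosmic signals are random, so bright sources add their own fluctuations to the measurements.

An uncompressed correlator can remove these fluctuations after the observation, by placing nulls on the bright sources. This paper asks how far the data can be compressed before that ability is lost. The answer is about $K^2$ numbers, rather than $K$.

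### A. Related Work

The follow-up work [2] studies MROPs under i.i.d. visibility noise. The random phased arrays of [3] correlate all pairs in a set of random beams, and we use a sketch of that type in Sec. III-D. The noise models of [2], [3] do not depend on the sky.

The self-noise of interferometers is classical [4]. A related high-SNR error floor is known for coarray MUSIC [5]. In covariance sensing, [6] gives compression limits for identifiability, while [7] and [8] quantify the information lost by randomly projecting the signal samples. We know of no earlier bound that covers all linear sketches of the sample covariance and locates the transition at $K^2$.

Two earlier ideas enter our lower bound.

- Amsel et al. [9] showed that about $\sqrt m$ adaptive matrix-vector products suffice to learn from an $m$-dimensional linear family of matrices. Their mechanism is that a bilinear form can be read from either side. We use it in App. B, for non-adaptive steering vectors, together with Oliveira's lower-tail inequality [10].
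- We bound the information in a marginal through a vector field, in the spirit of Artstein, Ball, Barthe and Naor [11].

The estimator of Sec. III-D is covariance matching [12]. Its analysis uses the regularizing effect of non-negativity, as in [13].

### B. Contributions

*A sharp sensitivity law.* Theorem 1 gives a lower bound for every sky-independent linear sketch and every decoder, at finite $I$. It assumes that the baselines of each batch are resolved. For $K\lesssim Q$, $m\le Q^2$, long integration and bounded redundancy across batches, an explicit sketch matches it up to constants. Constant-factor windows around $m=K$ and $m=K^2$ are not covered.

*A limit specific to MROPs.* MROPs are cheaper to acquire than visibilities when $P<Q$. Suppose that $P$ is at most a small multiple of $Q$, that $K\gtrsim\log(2PB)$, and that integration is long. Prop. 4 then shows that MROPs lose a factor $\sqrt{1+\Theta}$ for any number of modulations, and a factor $1+\Theta$ if $P\ll K$.

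*Recovery without knowledge of the sources.* Under a restricted isometry condition, Prop. 5 recovers an unknown sparse sky from $\mathcal O(K^2\log^2N)$ projections. The error bound on faint pixels does not depend on the bright fluxes.

### C. Notations and Conventions

We write $\|\cdot\|_{\rm F}$ for the Frobenius norm and $\|\cdot\|$ for the Euclidean or operator norm. Spaces of complex matrices carry the real inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$. Quadratic forms are identified with symmetric operators. The total variation distance is $\mathrm{TV}$.

The letters $c,C$ denote positive absolute constants that may change from line to line. The absolute constants $c_0$ and $C_0$ are fixed, sufficiently small and sufficiently large respectively. The pixels $n,n',n_1,n_2,\dots$, when random, are independent and uniform on $\{1,\dots,N\}$.

## II. Acquisition and Sensing Model

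### A. From the Antenna Signals to Linear Sketches

We use the Gaussian signal model of [1], on $N$ pixels and with white antenna noise of unit power. Let $Q\ge2$. In batch $b$, pixel $n$ has direction $l_n$ and steering vector
$$a_b(n)=\big(e^{2\pi\mathrm i\,p_{bq}^\top l_n}\big)_{q=1}^Q,$$
where the antenna positions $p_{bq}$ are measured in wavelengths. A sky $\theta\in\mathbb R_+^N$ produces independent samples
$$x_b[i]\sim\mathcal{CN}\Big(0,\ \mathrm{Id}+\sum_n\theta_na_b(n)a_b(n)^*\Big),\qquad i\le I,\ b\le B.$$

We gather the batches in block-diagonal matrices. Let $\mathbf A_n\in\mathbb C^{QB\times B}$ have diagonal blocks $a_b(n)$, and set
$$\mathbf V_n=\mathbf A_n\mathbf A_n^*,\qquad \mathbf C_\theta=\mathrm{Id}+\sum_n\theta_n\mathbf V_n .$$
Let $\widehat{\mathbf C}$ have diagonal blocks $\widehat{\mathbf C}_b=\frac1I\sum_ix_b[i]x_b[i]^*$. Write $\mathcal H$ for the real space of block-diagonal Hermitian matrices of this shape.

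A *sketch of size $m$* is a real subspace $\mathcal F\subset\mathcal H$ of dimension at most $m$. Its output is
$$z=\big(\langle F_j,\widehat{\mathbf C}\rangle\big)_j$$
for a basis $(F_j)$ of $\mathcal F$. A complex measurement counts as two real ones.

This definition covers integrated and modulated ROPs, Gaussian projections of the visibilities, baseline-dependent averaging and the dirty image. The sketch may be random, but it may not depend on the sky.

### B. Self-Noise and Flux Threshold

For $F\in\mathcal H$, the variance of $\langle F,\widehat{\mathbf C}\rangle$ is $\mathcal N_\theta(F)/I$, where
$$\mathcal N_\theta(F)=\operatorname{tr}(F\mathbf C_\theta F\mathbf C_\theta)=\|F\|_{\rm F}^2+2\sum_n\theta_n\|F\mathbf A_n\|_{\rm F}^2+\sum_{n,n'}\theta_n\theta_{n'}\|\mathbf A_{n'}^*F\mathbf A_n\|_{\rm F}^2. \tag{1}$$

We measure sensitivity by a task that any imaging method must solve. Given the background $\theta$, decide whether an additional source of flux $t$ lies at pixel $n$ or at pixel $n'$. With $\mathbb P_\theta$ the law of $z$, define
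$$d(t)=\mathbb E_{n,n'}\,\mathrm{TV}\big(\mathbb P_{\theta+te_n},\mathbb P_{\theta+te_{n'}}\big),\qquad t(\mathcal F,\theta)=\inf\{t>0:\ d(t)\ge\tfrac12\}.$$
Below the *flux threshold* $t(\mathcal F,\theta)$, every test has average error probability above $1/4$, even if it is told $\theta$, $t$, $n$ and $n'$.

Let $\mathcal S(K,\Theta)$ be the set of skies with at most $K$ sources and total flux at most $\Theta$. The best achievable threshold is
$$t_\star(m,K,\Theta)=\inf_{\dim\mathcal F\le m}\ \sup_{\theta\in\mathcal S(K,\Theta)}t(\mathcal F,\theta).$$

The *random background* is $\theta=\frac\Theta K\sum_{s=1}^Ke_{n_s}$. It has equal sources at random positions, as in the experiments of [1], except that positions are drawn with replacement.

## III. Sensitivity Limits and Recovery Guarantees

### A. Working Assumption

**Assumption 1 (Resolved baselines).** For every batch $b$, every $w\in\mathbb C^Q$ and every Hermitian $H\in\mathbb C^{Q\times Q}$,
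$$\mathbb E_n|w^*a_b(n)|^2\ge\tfrac12\|w\|^2,\qquad \mathbb E_n|a_b(n)^*Ha_b(n)-\operatorname{tr}H|^2\le2\|H\|_{\rm F}^2 .$$

The *redundancy across batches* is the smallest $\Lambda\ge1$ such that
$$\mathbb E_n|\langle F,\mathbf V_n\rangle-\operatorname{tr}F|^2\le\Lambda\|F\|_{\rm F}^2\qquad\text{for all }F\in\mathcal H.$$
By Cauchy–Schwarz, $\Lambda\le2B$.

Assumption 1 holds, by orthogonality of characters, when the $Q(Q-1)$ baselines of each batch are distinct nonzero frequencies of the discrete Fourier grid. If they are also distinct across batches, then $\Lambda=1$. This is the distinct-visibility assumption of [1], for on-grid frequencies. For an example with $B=1$, place the antennas at the points $(q,q^2)$ of the $N_1\times N_1$ frequency grid, with $N_1\ge Q$ an odd prime.

For $H\succeq0$, Assumption 1 gives $\mathbb E\,a_b^*Ha_b\ge\frac12\operatorname{tr}H$ and $\|a_b^*Ha_b\|_{L^2}\le3\operatorname{tr}H$. We sum over batches using Minkowski's inequality. Every matrix $X$ with $QB$ rows then satisfies
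$$\tfrac12\|X\|_{\rm F}^2\ \le\ \mathbb E_n\|\mathbf A_n^*X\|_{\rm F}^2\ \le\ \big(\mathbb E_n\|\mathbf A_n^*X\|_{\rm F}^4\big)^{1/2}\ \le\ 3\|X\|_{\rm F}^2. \tag{2}$$

### B. The Sensitivity Law

**Theorem 1.** *Suppose that Assumption 1 holds, $K,m\ge C_0$, $I\ge8Q$ and $\Theta\ge0$. Suppose that $m$ lies in one of the following three ranges, and set*
$$\kappa=\begin{cases}1&\text{if } m\le c_0K,\\ 1/2&\text{if } C_0K\le m\le c_0K^2,\\ 0&\text{if } m\ge C_0K^2,\end{cases}\qquad\qquad \tau=\frac{(1+\Theta)^\kappa}{\sqrt{mI}} .$$

*(a) For every sketch of size $m$, the random background satisfies, with probability at least $0.9$,*
$$t(\mathcal F,\theta)\ \ge\ c\,\min\Big\{\frac{\tau}{\sqrt\Lambda},\ \frac1{\sqrt{Q(Q+m)}}\Big\}. \tag{3}$$

*(b) If $K\le c_0Q$, $m\le Q^2$ and $\tau\le c_0/Q$, an explicit sketch of size $m$ satisfies $t(\mathcal F,\theta)\le C\tau$ for all $\theta\in\mathcal S(K,\Theta)$.*

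*In particular, if $K\le c_0Q$, $m\le Q^2$, and $I$ is large enough that $\tau\le c_0/\sqrt{Q(Q+m)}$, then*
$$c\,\tau/\sqrt\Lambda\ \le\ t_\star(m,K,\Theta)\ \le\ C\,\tau .$$

For bounded $\Lambda$, the bright sources thus multiply the required integration time by $(1+\Theta)^2$, by $1+\Theta$, or by a constant. For general $\Lambda$, the gap $\sqrt\Lambda$ does not depend on $\Theta$, so the exponent $\kappa$ is still sharp.

The steps have a simple interpretation in (1). The last term vanishes if one of two correlated beams has nulls on all sources, which takes about $K$ antennas in that beam. The middle term vanishes only if both beams have these nulls, which takes about $K\times K$ correlations. Part (a) says that no other linear sketch does better, however it mixes antennas and batches.

Part (b) is proved in App. C. Part (a) rests on two propositions. Define
$$\mathsf T(\theta)=\operatorname{tr}\big[(\mathcal N_\theta|_{\mathcal F})^{-1}\big]=\sum_j\|F_j\|_{\rm F}^2,$$
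where $(F_j)$ is any basis of $\mathcal F$ that is orthonormal for $\mathcal N_\theta$. By (1), $\mathsf T(\theta)\le m$. This quantity acts as the effective number of measurements left by the background.

**Proposition 2 (Information in a sketch).** *Under Assumption 1, if $I\ge8Q$ and $t\le1/Q$, every sketch of size $m$ and every $\theta\ge0$ satisfy*
$$d(t)^2\le Ct^2\big(\Lambda I\,\mathsf T(\theta)+Qm\big).$$

This bound concerns the exact law of $z$ and involves no Gaussian approximation. It is proved in App. A.

**Proposition 3 (Noise inflation).** *Under Assumption 1, fix a sketch of size $m$, and let $\theta$ be the random background with $K\ge C_0$.*

*(i) If $m\le c_0K$, then $\mathsf T(\theta)\le Cm/(1+\Theta)^2$ with probability at least $0.9$.*

*(ii) If $m\le c_0K^2$, then $\mathsf T(\theta)\le Cm/(1+\Theta)$ with probability at least $0.9$.*

The proof is in App. B.

*Proof of Theorem 1(a).* Prop. 3, or the bound $\mathsf T\le m$ when $\kappa=0$, gives $\mathsf T\le Cm(1+\Theta)^{-2\kappa}$. Prop. 2 then gives $d(t)^2\le Ct^2(\Lambda/\tau^2+Qm)$ for $t\le1/Q$. Hence $d(t)<1/2$ for all $t$ below the right side of (3). ∎

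### C. Consequences for Random Beamforming

The MROP acquisition of [1] records, up to a deterministic bias,
$$\sum_b\gamma_{kb}\,\alpha_{pb}^*\widehat{\mathbf C}_b\beta_{pb},\qquad p\le P,\ k\le M .$$
This is a sketch of size $m=2PM$. Its structure imposes a loss that more modulations cannot remove. Let $\mathbf Z_b\in\mathbb C^{Q\times2P}$ have columns $\alpha_{pb}$ and $\beta_{pb}$.

**Proposition 4 (MROPs on bright skies).** *Suppose that Assumption 1 holds, $I\ge8Q$ and $K\ge C_0\log(2PB)$. Fix any $M$ and any modulations. Each of the following holds with probability at least $0.9$ over the random background, with $\tau=(1+\Theta)^\kappa/\sqrt{mI}$.*

*(i) If $\frac Q2\mathrm{Id}\preceq\mathbf Z_b^*\mathbf Z_b\preceq2Q\,\mathrm{Id}$ for all $b$, then (3) holds with $\kappa=1/2$.*

*(ii) If $P\le c_0K$, then (3) holds with $\kappa=1$.*

The proof is in App. D. For the random phases of [1] with $P\le cQ$, the hypothesis of (i) holds with probability at least $1-2Be^{-cQ}$, by standard singular value bounds [14].

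For bounded $\Lambda$ and long integration, we can compare with Theorem 1(b). When $P\le c_0K$ and $m\ge C_0K$, MROPs are less sensitive than the best sketch of the same size by at least a factor of order $\sqrt{1+\Theta}$.

### D. Reconstruction with Unknown Sources

The tests behind Theorem 1(b) use the positions of the sources. We now show that the last step of the law can be reached without this knowledge, up to logarithms.

Take $q$ orthonormal beams $\mathbf U\in\mathbb C^{Q\times q}$ in the first batch, and record $\widehat{\mathbf S}=\mathbf U^*\widehat{\mathbf C}_1\mathbf U$. These rank-one projections form a sketch of size $q^2$. Set
$$g_n=\mathbf U^*a_1(n),\qquad \mathbf S(\theta)=\mathrm{Id}+\sum_n\theta_ng_ng_n^* .$$
We estimate the sky by the convex program
$$\tilde\theta\in\arg\min_{\theta'\ge0}\ \big\|\widehat{\mathbf S}^{-1/2}\big(\mathbf S(\theta')-\widehat{\mathbf S}\big)\widehat{\mathbf S}^{-1/2}\big\|_{\rm F}. \tag{4}$$

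**Proposition 5 (Brightness-independent recovery).** *Let $K<N$. Suppose that*
$$\|g_n\|^2\le2q\ \text{ for all } n,\qquad \Big\|\sum_nv_ng_n\Big\|^2\ge\frac q4\|v\|^2\ \text{ for all $(K+1)$-sparse } v\in\mathbb C^N, \tag{5}$$
*and that $I\ge C(q^2+\log N)$. For each $K$-sparse $\theta\ge0$, with probability at least $1-2e^{-q}-1/N$,*
$$\sum_n\frac{|\tilde\theta_n-\theta_n|}{\theta_n+1/q}\ \le\ Cq\sqrt{\frac{\log N}{I}} .$$

The proof is in App. E. The right side does not involve the fluxes. In particular, the total flux placed on empty pixels is at most $C\sqrt{\log N/I}$, however bright the sources are.

Condition (5) holds in the following situation. Suppose that $\|\sum_nv_na_1(n)\|^2\ge\frac Q2\|v\|^2$ for all $(K+1)$-sparse $v$. This is true with high probability for uniformly random on-grid antennas once $Q\ge K\,\mathrm{polylog}\,N$ [15]. Then a Haar-distributed $\mathbf U$ satisfies (5) with high probability when $CK\log(eN/K)\le q\le Q$, by the covering argument of [16]. The smallest such $q$ gives a sketch of size $\mathcal O(K^2\log^2(eN/K))$.

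## IV. Conclusion and Perspectives

Order $K$ linear measurements of the covariance can identify a $K$-sparse sky. In the setting of Theorem 1, order $K^2$ are necessary and sufficient to keep $K$ bright sources from degrading the sensitivity elsewhere. The distinction matters once their total flux exceeds the noise power of one antenna.

The lower bound does not apply to sketches adapted to the bright sources, such as beams with nulls on catalogued positions. Nor does it apply to other nonlinear processing of the samples before integration. These are the natural ways around it. We have not determined the sharp dependence on $\Lambda$, or the sharp threshold when the second term of (3) is the smaller one.

## Appendix A. Proof of Prop. 2

Fix $n,n'$. For $u\in[0,1]$, let
$$\Delta=t(\mathbf V_{n'}-\mathbf V_n),\qquad \mathbf C_u=\mathbf C_\theta+t\mathbf V_n+u\Delta .$$
Since $\|\mathbf V_n\|=Q$ and $tQ\le1$, we have $\mathbf C_\theta\preceq\mathbf C_u\preceq2\mathbf C_\theta$.

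Let $\phi$ be smooth and compactly supported, with $|\phi|\le1$. Let $f(u)$ be the mean of $\phi(z)$ when the covariance is $\mathbf C_u$. It suffices to bound $|f'(u)|$ uniformly in $u$ and $\phi$.

**Step 1: whitening.** Fix $u$ and set $D=\mathbf C_u^{-1/2}\Delta\mathbf C_u^{-1/2}$. The matrix $W=I\,\mathbf C_u^{-1/2}\widehat{\mathbf C}\,\mathbf C_u^{-1/2}$ has independent standard complex Wishart blocks. On the positive cone of $\mathcal H$, its density is proportional to $e^{-\Psi}$, where
$$\Psi(W)=\operatorname{tr}W-(I-Q)\log\det W .$$
Its mean is $I\cdot\mathrm{Id}$, and its covariance operator is $I$ times the identity of $\mathcal H$.

Let $\Pi$ be the orthogonal projector of $\mathcal H$ onto $\mathbf C_u^{1/2}\mathcal F\mathbf C_u^{1/2}$. Then $\phi(z)=\psi(W)$ for a function $\psi$ that depends only on $\Pi W$.

Replacing $u$ by $u+\epsilon$ amounts to replacing $W$ by $(\mathrm{Id}+\epsilon D)^{1/2}W(\mathrm{Id}+\epsilon D)^{1/2}$. Let $J$ be the self-adjoint operator $JW=\frac12(DW+WD)$ on $\mathcal H$. Since $\nabla\psi$ lies in the range of $\Pi$,
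$$f'(u)=\mathbb E\langle\nabla\psi,JW\rangle=\mathbb E\langle\nabla\psi,\xi\rangle,\qquad \xi:=\Pi JW .$$

**Step 2: integration by parts.** The density vanishes to order $I-Q\ge14$ on the boundary of the cone, so no boundary terms arise below.

Set $\sigma=\langle\nabla\Psi,\xi\rangle-\operatorname{tr}(\Pi J)$. Integration by parts gives $f'(u)=\mathbb E[\psi\sigma]$, so $f'(u)^2\le\mathbb E\sigma^2$. Integrating by parts twice more,
$$\mathbb E\sigma^2=\mathbb E\langle\nabla\sigma,\xi\rangle=\mathbb E\,\nabla^2\Psi(\xi,\xi)+\mathbb E\langle\nabla\Psi,(\Pi J)^2W\rangle=\mathbb E\,\nabla^2\Psi(\xi,\xi)+\operatorname{tr}\big[(\Pi J)^2\big].$$
The last trace is at most $\|\Pi J\|_{\rm HS}^2$, where HS denotes the Hilbert–Schmidt norm of an operator on $\mathcal H$. For the Hessian,
$$\nabla^2\Psi(\xi,\xi)=(I-Q)\sum_b\operatorname{tr}(W_b^{-1}\xi_bW_b^{-1}\xi_b)\le I\sum_b\|W_b^{-1}\|^2\|\xi_b\|_{\rm F}^2 .$$

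We need two moment bounds.

First, each real coordinate of $\xi_b$ is a polynomial of degree at most two in Gaussian variables. Hypercontractivity and Minkowski's inequality give $(\mathbb E\|\xi_b\|_{\rm F}^4)^{1/2}\le9\,\mathbb E\|\xi_b\|_{\rm F}^2$.

Second, $\mathbb E\|W_b^{-1}\|^4\le CI^{-4}$. To see this, write $W_b=GG^*$ and use $\|G^*w\|\ge\|\operatorname{Re}G^*w\|$. This gives $\|W_b^{-1}\|\le2\|\Gamma^\dagger\|^2$, where $\Gamma$ is a real standard Gaussian $2Q\times I$ matrix. By [17, Prop. A.3], with $r=I-2Q+1$,
$$\mathbb P(\|\Gamma^\dagger\|\ge y)\le\big(e\sqrt I/(ry)\big)^r\qquad\text{for all } y>0.$$
Since $r\ge3I/4\ge12$, we get $\mathbb P(\|\Gamma^\dagger\|\ge4y/\sqrt I)\le y^{-12}$ for $y\ge1$. The bound follows.

By Cauchy–Schwarz, $\mathbb E\,\nabla^2\Psi(\xi,\xi)\le C\,\mathbb E\|\xi\|_{\rm F}^2/I$. The mean and covariance of $W$ give
$$\mathbb E\|\xi\|_{\rm F}^2=I^2\|\Pi D\|_{\rm F}^2+I\|\Pi J\|_{\rm HS}^2 .$$
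Therefore
$$f'(u)^2\le C\big(I\|\Pi D\|_{\rm F}^2+\|\Pi J\|_{\rm HS}^2\big). \tag{6}$$

**Step 3: averaging over the pixels.** Let $(F_j^u)$ be a basis of $\mathcal F$ that is orthonormal for the form $\mathcal N_u(F)=\operatorname{tr}(F\mathbf C_uF\mathbf C_u)$. The matrices $\mathbf C_u^{1/2}F_j^u\mathbf C_u^{1/2}$ form an orthonormal basis of the range of $\Pi$. Hence $\|\Pi D\|_{\rm F}^2=\sum_j\langle F_j^u,\Delta\rangle^2$ and
$$\|\Pi J\|_{\rm HS}^2\le\sum_j\|\mathbf C_u^{-1/2}\Delta F_j^u\mathbf C_u^{1/2}\|_{\rm F}^2\le2\sum_j\|\Delta F_j^u\mathbf C_\theta^{1/2}\|_{\rm F}^2 .$$
So the right side of (6) is at most $C\operatorname{tr}(\mathcal N_u^{-1}\mathcal R)$, where $\mathcal R$ is the quadratic form on $\mathcal F$ given by
$$\mathcal R(F)=I\langle F,\Delta\rangle^2+\|\Delta F\mathbf C_\theta^{1/2}\|_{\rm F}^2 .$$
Since $\mathcal N_u\succeq\mathcal N_\theta$, we may replace $\mathcal N_u$ by $\mathcal N_\theta$. Thus $\mathrm{TV}^2\le C\sum_j\mathcal R(F_j)$, where $(F_j)$ is orthonormal for $\mathcal N_\theta$ and does not depend on $n,n'$.

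The definition of $\Lambda$ gives $\mathbb E\langle F_j,\Delta\rangle^2\le2t^2\Lambda\|F_j\|_{\rm F}^2$. Also $\|\mathbf V_nX\|_{\rm F}^2=Q\|\mathbf A_n^*X\|_{\rm F}^2$, so (2) gives
$$\mathbb E\|\Delta F_j\mathbf C_\theta^{1/2}\|_{\rm F}^2\le12t^2Q\,\|F_j\mathbf C_\theta^{1/2}\|_{\rm F}^2\le12t^2Q\,\mathcal N_\theta(F_j)=12t^2Q .$$
Summing over $j$ and applying Jensen's inequality completes the proof. ∎

## Appendix B. Proof of Prop. 3

We recall [10, Thm. 3.1]. Let $\mathsf M_1,\dots,\mathsf M_k$ be i.i.d. positive semidefinite quadratic forms on $\mathbb R^d$. Suppose that $\|\mathsf M_1(v)\|_{L^2}\le\mathsf h\,\mathbb E\mathsf M_1(v)$ for all $v$, where $\mathsf h>1$. Then, with probability at least $1-\delta$, all $v$ satisfy
$$\frac1k\sum_s\mathsf M_s(v)\ge\Big(1-7\mathsf h\sqrt{\tfrac{d+2\ln(2/\delta)}k}\Big)\,\mathbb E\mathsf M_1(v).$$
By (2), this applies with $\mathsf h=6$ to the forms $X\mapsto\|\mathbf A_n^*X\|_{\rm F}^2$. We obtain the following.

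**Lemma 6.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $\mathcal U$ be a fixed real subspace of matrices with $QB$ rows, with $\dim\mathcal U\le k/C_1$. With probability at least $1-2e^{-c_1k}$,*
$$\sum_{s=1}^k\|\mathbf A_{n_s}^*X\|_{\rm F}^2\ge\frac k4\|X\|_{\rm F}^2\qquad\text{for all }X\in\mathcal U .$$

We may assume $\Theta>0$. Put $\rho=\Theta/K$ and $h=\lfloor K/2\rfloor$. Let $S_1$ and $S_2$ index two disjoint groups of $h$ sources. Abbreviate $\mathbf A_{n_s}$ to $\mathbf A_s$.

**Proof of (i).** Apply Lemma 6 to $\mathcal F$, with the sources in $S_1$. Then condition on these sources. Apply the lemma again, with the sources in $S_2$, to the space of concatenations $[F\mathbf A_s]_{s\in S_1}$, $F\in\mathcal F$. With probability at least $1-4e^{-c_1h}$, all $F\in\mathcal F$ satisfy
$$\sum_{s'\in S_2}\sum_{s\in S_1}\|\mathbf A_{s'}^*F\mathbf A_s\|_{\rm F}^2\ge\frac h4\sum_{s\in S_1}\|F\mathbf A_s\|_{\rm F}^2\ge\frac{h^2}{16}\|F\|_{\rm F}^2 .$$
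By (1), $\mathcal N_\theta\succeq(1+c\Theta^2)\,\mathrm{Id}$ on $\mathcal F$. This proves (i).

**Proof of (ii).** Let $\mathsf M_n$ be the form $F\mapsto\|F\mathbf A_n\|_{\rm F}^2$ on $\mathcal F$, and write $\mathsf M_s$ for $\mathsf M_{n_s}$. Set
$$\Sigma_1=\rho^{-1}\mathrm{Id}+\sum_{s\in S_1}\mathsf M_s,\qquad \Sigma=\Sigma_1+\sum_{s\in S_2}\mathsf M_s .$$
By (1), $\mathcal N_\theta\succeq\rho\Sigma$. Since also $\mathsf T\le m$, it suffices to prove that
$$\operatorname{tr}\Sigma^{-1}\le Cm/h\qquad\text{with probability at least }0.9. \tag{7}$$
Introduce an independent *probe* pixel $n$. We first bound $X=\operatorname{tr}(\mathsf M_n\Sigma^{-1})$.

*Step 1: the first group leaves few large directions.* Let $L:\mathcal F\to\mathbb C^{QB\times B}$ be the real-linear map $F\mapsto F\mathbf A_n$, so that $\mathsf M_n=L^\top L$. Set $R=L\Sigma_1^{-1}L^\top$ and
$$\ell=\operatorname{tr}\big[R(\mathrm{Id}+R)^{-1}\big]=\operatorname{tr}\big[\mathsf M_n(\Sigma_1+\mathsf M_n)^{-1}\big].$$
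The probe and the $h$ sources of $S_1$ are exchangeable. The $h+1$ corresponding traces sum to at most $m$. Hence $\mathbb E\ell\le m/h$.

Let $\mathcal U$ be spanned by the eigenvectors of $R$ with eigenvalue at least $1$. Let $\Pi$ project onto $\mathcal U$, and put $\Pi^\perp=\mathrm{Id}-\Pi$. Then
$$\dim\mathcal U\le2\ell,\qquad \operatorname{tr}(\Pi^\perp R)\le2\ell .$$

The space $\mathcal U$ is independent of the sources in $S_2$. Let $\mathcal E$ be the event that
$$\sum_{s\in S_2}\|\mathbf A_s^*u\|_{\rm F}^2\ge\frac h4\|u\|_{\rm F}^2\qquad\text{for all }u\in\mathcal U .$$
Markov's inequality for $\ell$ and Lemma 6 give
$$\mathbb P(\mathcal E^c)\le2C_1m/h^2+2e^{-c_1h}. \tag{8}$$
This is where the quadratic threshold appears.

*Step 2: the second group controls these directions.* Given all pixels, let $G$ be a centered Gaussian element of $\mathcal F$ with covariance $\Sigma^{-1}$. Put $v=G\mathbf A_n$, so that $X=\mathbb E_G\|v\|_{\rm F}^2$.

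Since $\Sigma^{-1}\preceq\Sigma_1^{-1}$, we have $\mathbb E_G\|\Pi^\perp v\|_{\rm F}^2\le2\ell$. On $\mathcal E$, take $u=\Pi v=v-\Pi^\perp v$. This gives
$$X\le2\ell+\frac8h(Y_1+Y_2),$$
where
$$Y_1=\sum_{s\in S_2}\mathbb E_G\|\mathbf A_s^*v\|_{\rm F}^2,\qquad Y_2=\sum_{s\in S_2}\mathbb E_G\|\mathbf A_s^*\Pi^\perp v\|_{\rm F}^2 .$$

To bound $Y_1$, we use that $G$ is Hermitian:
$$\|\mathbf A_s^*G\mathbf A_n\|_{\rm F}=\|\mathbf A_n^*G\mathbf A_s\|_{\rm F}.$$
The law of $G$ does not depend on the probe. So (2) yields
$$\mathbb E_nY_1\le3\sum_{s\in S_2}\operatorname{tr}(\mathsf M_s\Sigma^{-1})\le3m .$$

To bound $Y_2$, replace the covariance of $G$ by $\Sigma_1^{-1}$, which can only increase $Y_2$. Then $\Pi^\perp v$ has covariance $\Pi^\perp R\,\Pi^\perp$, which is independent of the sources in $S_2$. Averaging over these sources with (2) gives at most $6h\ell$. Hence $\mathbb EY_2\le6m$.

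Together these bounds give
$$\mathbb E[X\mathbf 1_{\mathcal E}]\le74\,m/h. \tag{9}$$

*Step 3: removing the probe.* Condition on $S_1$ and $S_2$. Let $X_0$ be the horizontal concatenation of a basis of $\mathcal F$ that is orthonormal for $\Sigma$. Then
$$X=\|\mathbf A_n^*X_0\|_{\rm F}^2,\qquad \|X_0\|_{\rm F}^2=\operatorname{tr}\Sigma^{-1}.$$
By (2) and the Paley–Zygmund inequality, $\mathbb P_n\big(X\ge\frac14\operatorname{tr}\Sigma^{-1}\big)\ge\frac1{144}$. With (8) and (9), every $y>0$ therefore satisfies
$$\mathbb P\Big(\operatorname{tr}\Sigma^{-1}>\frac{4ym}h\Big)\le144\,\mathbb P\Big(X>\frac{ym}h\Big)\le144\Big(\frac{74}y+\frac{2C_1m}{h^2}+2e^{-c_1h}\Big).$$
The right side is at most $0.1$ when $y$ is a large absolute constant, $m\le c_0K^2$ and $K\ge C_0$. This proves (7). ∎

## Appendix C. Proof of Theorem 1(b)

The sketch consists of the entries $(\widehat{\mathbf C}_1)_{jk}$ with $j\le q_1$ and $k\le q_2$. The sizes $q_1,q_2$ are given in the table below. The table also lists two sets of pixels $Z_1,Z_2$ on which the decoder places nulls. Here $Z=\operatorname{supp}\theta\cup\{n'\}$.

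| $\kappa$ | $q_1$ | $q_2$ | $Z_1$ | $Z_2$ |
|---|---|---|---|---|
| $1$ | $\lfloor\sqrt{m/2}\rfloor$ | $q_1$ | $\{n'\}$ | $\emptyset$ |
| $1/2$ | $200(K+1)$ | $\lfloor m/(2q_1)\rfloor$ | $Z$ | $\emptyset$ |
| $0$ | $\lfloor\sqrt{m/2}\rfloor$ | $q_1$ | $Z$ | $Z$ |

In each case $1\le q_2\le q_1\le Q$, $m/8\le q_1q_2\le m/2$, and $|Z_i|\le q_i/200$. The sketch itself does not depend on $\theta$, $n$ or $n'$.

**Beams.** Fix $n'$ and $i\in\{1,2\}$. Let $a(\cdot)\in\mathbb C^{q_i}$ and $\mathbf C$ be the restrictions of $a_1(\cdot)$ and of the first block of $\mathbf C_\theta$ to the first $q_i$ antennas. Let $\Pi^\perp$ project onto the orthogonal complement of $\{a(s):s\in Z_i\}$. Write $\Theta_i$ for the flux of $\theta$ outside $Z_i$.

By (2),
$$\mathbb E_n\|(\mathrm{Id}-\Pi^\perp)a(n)\|^2\le3|Z_i|,\qquad \mathbb E_n\,a(n)^*\Pi^\perp\mathbf C\,\Pi^\perp a(n)\le3q_i(1+\Theta_i).$$
Apply Markov's inequality to both quantities. With probability at least $0.94$ over $n$, we have $\|\Pi^\perp a(n)\|^2\ge q_i/2$, and the beam $w_i=\Pi^\perp a(n)/\|\Pi^\perp a(n)\|^2$ satisfies
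$$w_i^*a(n)=1,\qquad \|w_i\|^2\le\frac2{q_i},\qquad w_i^*\mathbf Cw_i\le\frac{400(1+\Theta_i)}{q_i}.$$
Both beams have these properties with probability at least $0.88$. Moreover, $w_1^*a(n')=0$.

**Test.** Pad the beams with zeros. The statistic $y=w_1^*\widehat{\mathbf C}_1w_2$ is a function of the sketch. Its means under $\theta+te_n$ and $\theta+te_{n'}$ differ by exactly $t$.

By Isserlis' formula, the variance of $y$ is the product of the two beam powers, divided by $I$. For $t\le1/Q$, the additional source adds at most $tq_i\|w_i\|^2\le2/q_i$ to the power of beam $i$. Under either hypothesis,
$$\mathbb E|y-\mathbb Ey|^2\le\frac{C(1+\Theta_1)(1+\Theta_2)}{q_1q_2I}\le C\tau^2 .$$

Take $t=C'\tau$ with $C'$ a large absolute constant. Then $t\le1/Q$ if $c_0\le1/C'$. Chebyshev's inequality gives $\mathrm{TV}\ge0.9$ for these pairs $(n,n')$. Hence $d(t)\ge0.9\times0.88>1/2$. ∎

## Appendix D. Proof of Prop. 4

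Every $F\in\mathcal F$ has blocks
$$F_b=\sum_p\big(\eta_{pb}\,\alpha_{pb}\beta_{pb}^*+\bar\eta_{pb}\,\beta_{pb}\alpha_{pb}^*\big)$$
for some complex numbers $\eta_{pb}$. We show that $\mathcal N_\theta\succeq c(1+\Theta)^{2\kappa}\,\mathrm{Id}$ on $\mathcal F$. Then $\mathsf T\le Cm(1+\Theta)^{-2\kappa}$, and (3) follows from Prop. 2 as before.

**(i)** Apply Lemma 6 to the line spanned by each $\beta_{pb}$, placed in block $b$. With probability at least $1-2PBe^{-c_1K}$,
$$\sum_s|\beta_{pb}^*a_b(n_s)|^2\ge KQ/8\qquad\text{for all }p,b .$$
The hypothesis on $\mathbf Z_b$ gives
$$\|F_b\|_{\rm F}^2\le8Q^2\sum_p|\eta_{pb}|^2,\qquad \|F_ba\|^2\ge\frac Q2\sum_p|\eta_{pb}|^2|\beta_{pb}^*a|^2\quad\text{for all }a\in\mathbb C^Q .$$
Hence $\sum_s\|F\mathbf A_{n_s}\|_{\rm F}^2\ge\frac K{128}\|F\|_{\rm F}^2$. The claim follows from (1).

**(ii)** Apply Lemma 6 to the column space of each $\mathbf Z_b$, which has real dimension at most $4P$. With probability at least $1-2Be^{-c_1K}$, the compression of block $b$ of $\mathbf C_\theta$ to this space is at least $(1+\Theta/4)\,\mathrm{Id}$, for every $b$. The Hermitian matrix $F_b$ has its range in this space. Therefore $\mathcal N_\theta(F)\ge(1+\Theta/4)^2\|F\|_{\rm F}^2$. ∎

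## Appendix E. Proof of Prop. 5

Write $\mathbf S=\mathbf S(\theta)$ and $\tilde g_n=\mathbf S^{-1/2}g_n$. Let $\delta=\tilde\theta-\theta$, and set
$$\Delta=\sum_n\delta_ng_ng_n^*,\qquad D=\mathbf S^{-1/2}\Delta\mathbf S^{-1/2},\qquad \mathsf e=\sum_n\frac{|\delta_n|}{\theta_n+1/q}.$$
We prove two inequalities between $\mathsf e$ and $\|D\|_{\rm F}$.

**Step 1: optimality.** The matrix $E=\mathbf S^{-1/2}\widehat{\mathbf S}\,\mathbf S^{-1/2}-\mathrm{Id}$ is the error of a standard complex Gaussian sample covariance. We use the usual operator norm bound and Bernstein's inequality [14]. With probability at least $1-2e^{-q}-1/N$,
$$\|E\|\le C\sqrt{q/I}\le\tfrac12,\qquad |\tilde g_n^*E\tilde g_n|\le C\epsilon\|\tilde g_n\|^2\ \text{ for all } n,$$
where $\epsilon=\sqrt{\log N/I}$. Since $I\ge q^2$, we also have $\|E\|^2\le C\epsilon$.

Put $H=(\mathrm{Id}+E)^{-1}$. The squared objective of (4) equals $\operatorname{tr}[(H(D-E))^2]$ at $\tilde\theta$, and $\operatorname{tr}[(HE)^2]$ at $\theta$. Comparing the two values gives
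$$\tfrac49\|D\|_{\rm F}^2\le\operatorname{tr}[(HD)^2]\le2\operatorname{tr}(DHEH)\le C\epsilon\sum_n|\delta_n|\,\|\tilde g_n\|^2 .$$
The last step uses $\|HEH-E\|\le C\|E\|^2$.

Since $\mathbf S\succeq\mathrm{Id}+\theta_ng_ng_n^*$, we have
$$\|\tilde g_n\|^2\le\frac1{\theta_n+\|g_n\|^{-2}}\le\frac2{\theta_n+1/q}.$$
Thus
$$\|D\|_{\rm F}^2\le C\epsilon\,\mathsf e. \tag{10}$$

**Step 2: empty pixels.** Let $\mathcal T=\operatorname{supp}\theta$. Let $\Pi^\perp$ project onto the orthogonal complement of $\{g_n:n\in\mathcal T\}$, on which $\mathbf S$ acts as the identity. For $n\notin\mathcal T$, we have $\delta_n\ge0$, and $\|\Pi^\perp g_n\|^2\ge q/4$ by (5). Hence
$$\frac q4\|\delta_{\mathcal T^c}\|_1\le\operatorname{tr}(\Pi^\perp\Delta\Pi^\perp)=\operatorname{tr}(\Pi^\perp D\,\Pi^\perp)\le\sqrt q\,\|D\|_{\rm F}. \tag{11}$$

**Step 3: sources.** Let $(w_n)_{n\in\mathcal T}$ be the dual basis of $(g_n)_{n\in\mathcal T}$ in their span. By (5), its Gram matrix is at most $(4/q)\,\mathrm{Id}$. In particular, $\sum_{n\in\mathcal T}|w_n^*g_{n'}|^2\le8$ for every pixel $n'$.

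The vectors $u_n=\mathbf S^{1/2}w_n/\sqrt{\theta_n+1/q}$ have Gram matrix at most $4\,\mathrm{Id}$, because
$$w_n^*\mathbf Sw_{n'}=\theta_n\mathbf 1_{n=n'}+w_n^*w_{n'} .$$
Therefore $\sum_{n\in\mathcal T}|u_n^*Du_n|\le4\sqrt K\|D\|_{\rm F}$.

For $n\in\mathcal T$,
$$\delta_n=w_n^*\Delta w_n-\sum_{n'\notin\mathcal T}\delta_{n'}|w_n^*g_{n'}|^2 .$$
Dividing by $\theta_n+1/q$ and summing over $\mathcal T$,
$$\sum_{n\in\mathcal T}\frac{|\delta_n|}{\theta_n+1/q}\le4\sqrt K\|D\|_{\rm F}+8q\|\delta_{\mathcal T^c}\|_1 .$$

Condition (5) forces $K\le q$. With (11), we obtain $\mathsf e\le40\sqrt q\,\|D\|_{\rm F}$. Combining this with (10) gives $\mathsf e\le Cq\epsilon$. ∎
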